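\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}

\title{Self-deployment of hexagonal sensor networks,\\ and of almost every periodic pattern,\\ via repulsive isotropic forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which patterns can be formed by identical mobile sensors that only push each other away, with a force depending on their distance. We prove that there is a smooth, decreasing, convex pair potential of finite range whose only minimizer, up to congruence and among periodic configurations of the given density, is the hexagonal (honeycomb) network. This property survives small changes of the potential and of the density. The same holds for the square lattice, the three cubic lattices and the diamond structure. If convexity is not required, then in every dimension $d\ge2$ almost every periodic pattern is the only minimizer of some smooth, decreasing potential of finite range. For patterns with commensurable squared distances we give a necessary and sufficient condition. Finally, we show that a noisy gradient algorithm in a large box brings, in the long run and for small noise, most sensors close to the prescribed local arrangement. The range of the potential does not depend on the number of sensors, but we estimate neither this range nor the convergence time.
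\end{abstract}

\section{Introduction}
Frasca, Mason and Piccoli \cite{FMP} identify a Gaussian signal with sensors placed at the vertices of a regular hexagonal tessellation, where each node has exactly the three neighbors that it needs. Among their open problems is the design of a distributed algorithm by which self-propelled sensors reach this arrangement. The usual tool for such a task is a virtual potential: each sensor moves down the gradient of a sum of terms $V(|x_i-x_j|)$, see \cite{HMS,OS}. Such a law needs no labels, compass or memory, and it is distributed when $V$ has finite range. However, it tends to produce the triangular lattice, with six neighbors per node. The hexagonal network is a triangular lattice with one third of the sites left empty, and it is not clear why repelling sensors should avoid those sites.

The same question is central in the inverse design of materials: which crystals are ground states of an isotropic pair potential, and which can be obtained by repulsion alone? Three lines of work are closest to ours.

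The first is numerical. Potentials for the honeycomb were found in \cite{RST}, and decreasing convex ones for the honeycomb and the square lattice in \cite{MST}, where the simple cubic and diamond structures are raised as the next cases. These were treated in \cite{JET}. A design in Fourier space is proposed in \cite{ELJ}, and the limits of isotropic potentials are explored in \cite{ZST}. The evidence in these works comes from simulations and from comparisons with lists of competitors.

The second consists of crystallization theorems. For suitable pair potentials with an attractive well, the ground state is triangular \cite{Theil} or square \cite{BDP}. The theorems for the honeycomb \cite{EL,FES} and for the face-centered cubic lattice \cite{FT} use three-body terms. For potentials that are completely monotone functions of the squared distance, the triangular lattice beats the honeycomb \cite{FSZ}, and a proof that it beats every configuration has recently been announced \cite{OAI}.

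The third consists of rigorous design results. For finitely many points on a sphere, Cohn and Kumar \cite{CK} construct decreasing convex potentials for several targets, and give a criterion based on the distance distribution. S\"ut\H{o} \cite{Suto} shows that a potential with nonnegative, compactly supported Fourier transform is minimized by every pattern with a large enough spectral gap. Such a potential has infinite range, and apart from a threshold density its ground states are highly degenerate.

Here we obtain uniqueness, finite range and pure repulsion together, for almost every pattern. To our knowledge, neither the honeycomb nor the diamond structure had been proved to be the unique ground state of a decreasing pair potential.

\subsection{Problem statement}
Let $d\ge2$. A \emph{configuration} is a locally finite subset $X$ of $\R^d$, possibly with repeated points, that is invariant under some lattice of full rank. The lattice is not fixed in advance. A \emph{pattern} is a nonempty configuration without repeated points, and a \emph{copy} of it is its image under an isometry, reflections included. For a periodic function $e$ on $X$, let $\langle e\rangle$ be the sum of $e(x)$ over $x\in X$ per unit volume. The density and the energy of $X$ are
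\[
\rho_X=\langle 1\rangle,\qquad E_V(X)=\Big\langle\sum_{y\ne x}V(|x-y|)\Big\rangle=\sum_r g_X(r)V(r),
\]
where $g_X(r)$ is the number of ordered pairs at distance $r$ per unit volume. A pattern $\Lambda$ is the \emph{unique ground state} of $V$ if $E_V(X)>E_V(\Lambda)$ for every configuration $X$ that has the density of $\Lambda$ and is not a copy of it.

Given $\Lambda$, we look for such a $V$ in one of two classes.
\begin{enumerate}
\item $V$ is \emph{repulsive} if it is smooth on $[0,\infty)$ and, for some finite range $R_V$, satisfies $V'<0$ on $[0,R_V)$ and $V=0$ on $[R_V,\infty)$.
\item $V$ is \emph{convex repulsive} if moreover $V''>0$ on $[0,R_V)$.
\end{enumerate}

We write $\hat f(k)=\int f(x)e^{-2\pi ik\cdot x}dx$. The \emph{spectrum} of a set $X$ is the support of $\hat\mu_X$, where $\mu_X$ is its counting measure. For the target $\Lambda$, we denote by $\rho$ its density, by $l$ its minimum distance, and by $\kappa/2\pi$ the least norm of a nonzero point of its spectrum.

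\subsection{Statement of contributions and outline}
Perturbations $W\in C^2[0,\infty)$ of the potential are measured by
\[
\|W\|=\sup_{r\ge0}\,(1+r)^p\big(|W(r)|+|W'(r)|+|W''(r)|\big),
\]
where $p\ge d+2$ is a large exponent depending only on $d$.

\begin{theorem}[Hexagonal network]\label{th:hex}
Let $\Lambda$ be the vertex set of the regular hexagonal tessellation. There are a convex repulsive potential $V$ and $\varepsilon>0$ such that $\theta\Lambda$ is the unique ground state of $V+W$ whenever $|\theta-1|\le\varepsilon$ and $\|W\|\le\varepsilon$. The same statement holds for the square lattice, for the simple, face-centered and body-centered cubic lattices, and for the diamond structure.
\end{theorem}

Every pattern has the form
\begin{equation}\label{eq:pattern}
\Lambda=A\big(\{\xi_1,\dots,\xi_n\}+\Z^d\big)
\end{equation}
with $A$ invertible. We call it \emph{generic} if the entries of $A,\xi_1,\dots,\xi_n$ are algebraically independent over $\Q$. For each $n$, this holds for Lebesgue almost every choice. We call a pattern \emph{rational} if, after a rescaling, all its squared distances are integers.

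\begin{theorem}[Other patterns]\label{th:all}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] Every generic pattern is the unique ground state of a repulsive potential.
\item[(b)] For a rational pattern $\Lambda$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\Lambda$ is the unique ground state of some function $V$ for which the energy sums converge absolutely;
\item[(ii)] $g_\Lambda$ is not a convex combination of finitely many $g_X$, where the $X$ are patterns of density $\rho$ that are not copies of $\Lambda$;
\item[(iii)] $\Lambda$ is the unique ground state of a repulsive potential.
\end{enumerate}
\item[(c)] If $d\le3$ and $\kappa l>4$, the potential in (a) and (iii) can be taken convex repulsive.
\end{enumerate}
\end{theorem}

Thus any periodic pattern becomes attainable after an arbitrarily small change of $A$ and the $\xi_i$. For rational patterns, attraction and infinite range give no additional design power. Condition (ii) is the periodic counterpart of the criterion in \cite{CK}. It can fail: Patterson's sets \cite{Pat} $\{0,1,3,4\}+8\Z$ and $\{0,1,2,5\}+8\Z$, multiplied by $\Z$, are noncongruent planar patterns with the same $g$.

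In Section~\ref{sec:design} we determine which sets share their distances and their spectral radii with $\Lambda$. In Section~\ref{sec:errors} we turn this into a potential, not yet repulsive, whose energy controls the deployment error, and we study its sensitivity to long-range terms. In Section~\ref{sec:potential} we add a large decreasing potential of S\"ut\H{o}'s type, cut off its tail, and prove the two theorems. Section~\ref{sec:algorithm} analyzes the deployment algorithm, and Section~\ref{sec:end} lists open problems.

\section{Network design: companions of a pattern}\label{sec:design}
Let $\Delta$ be the set of distances between distinct points of $\Lambda$. Let $\Sigma$ be the union of the spheres centered at $0$ that pass through the nonzero points of its spectrum. Both $\Delta$ and the set of radii of $\Sigma$ are locally finite. Fix a real radial Schwartz function $\varphi$ such that $\hat\varphi(0)=1$ and the zero set of $\hat\varphi$ is $\Sigma$. Then $\varphi*\mu_\Lambda\equiv\rho$.

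A \emph{companion} of $\Lambda$ is a set $X\subset\R^d$, not assumed periodic, such that all its distances belong to $\Delta$ and $\varphi*\mu_X\equiv\rho$. We use the following facts.
\begin{enumerate}
\item \emph{Bounded holes.} There is $H$, depending only on $\Lambda$ and $\varphi$, such that a companion meets every ball of radius $H$. Indeed, $\varphi*\mu_X$ is small at the center of a large empty ball.
\item \emph{Spectrum.} The spectrum of a companion contains $0$ and is contained in $\{0\}\cup\Sigma$. A periodic companion has density $\rho$.
\item \emph{Saturation.} A companion $X$ contained in a copy $Y$ of $\Lambda$ equals $Y$. Indeed, let $h\ge0$ be a nonzero Schwartz function with $\hat h$ supported near $0$. Then $h*(\mu_Y-\mu_X)=0$, and the measure $\mu_Y-\mu_X$ is nonnegative.
\item \emph{Periodicity.} If the spectrum of a companion lies in a lattice, then the companion is invariant under the dual lattice. Indeed, if $\hat h$ is smooth with compact support, then $h*\mu_X$ is a finite sum of exponentials with polynomial coefficients. It is bounded, so the coefficients are constant.
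\end{enumerate}

We call $\Lambda$ \emph{admissible} if its companions are the copies of finitely many noncongruent patterns $\Lambda_0=\Lambda,\Lambda_1,\dots,\Lambda_J$, and $g_\Lambda$ is not a convex combination of $g_{\Lambda_1},\dots,g_{\Lambda_J}$. The last condition is void when $J=0$.

\begin{proposition}\label{pr:rational}
The companions of a rational pattern are periodic, and there are finitely many up to congruence. Hence a rational pattern satisfying (ii) is admissible.
\end{proposition}
\begin{proof}
Scale $\Lambda$ so that its squared distances are integers. The dual of its period lattice has a rational Gram matrix, so there is an integer $q\ge1$ with $q|k|^2\in\Z$ on $\Sigma$.

Let $X$ be a companion with $0\in X$. Since holes are bounded, $X$ contains a basis $x_1,\dots,x_d$ of $\R^d$ whose norms are bounded independently of $X$. We have $2x\cdot y\in\Z$ for $x,y\in X$. Hence there are finitely many possible bases up to isometry, and $X$ lies in the lattice $\{z:2z\cdot x_i\in\Z\text{ for all }i\}$.

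The spectrum of $X$ is therefore invariant under translation by $2x_i$. For $k$ in the spectrum, $q|k+2x_i|^2-q|k|^2$ is an integer, so $4q\,k\cdot x_i\in\Z$. Thus the vectors $4qx_i$ are periods of $X$. The lattice above has finitely many subsets with these periods.
\end{proof}

\begin{proposition}\label{pr:six}
Each of the six patterns in Theorem~\ref{th:hex} has no companions other than its copies, and satisfies $\kappa l>4$.
\end{proposition}
\begin{proof}
In the plane we take $l=1$. In space we use $\Z^3$, the lattice $F$ of integer vectors with even sum, the lattice of integer vectors whose coordinates have equal parity, and the diamond $2F\cup(2F+(1,1,1))$. All squared distances are then integers. In the order of Theorem~\ref{th:hex}, the values of $\kappa l$ are
\[
4\pi/3,\quad 2\pi,\quad 2\pi,\quad \sqrt6\,\pi,\quad \sqrt6\,\pi,\quad 3\pi/2 .
\]

Let $X\ni0$ be a companion. By the previous proof, $X$ is periodic and generates a lattice $M$ on which $|x|^2$ is an integer. Let $\Gamma$ be a Gram matrix of $M$. The fraction of $M$ occupied by $X$ is $\rho\sqrt{\det\Gamma}$, so this number is rational and at most $1$. The spectrum of $X$ is invariant under the dual lattice $M^*$.

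\emph{The plane.} Here $\rho=4/(3\sqrt3)$ or $\rho=1$, so $4\det\Gamma\le27/4$. The integer $4\det\Gamma$ is congruent to $0$ or $3$ modulo $4$, hence equals $3$ or $4$. By the reduction of binary forms, $M$ is the triangular or the square lattice with unit spacing, and rationality of the fraction decides which. For the square target, $M$ is square and $X=M$.

For the hexagonal target, $M$ is triangular and the fraction is $2/3$. The covering radius of $M^*$ is $2/3=\kappa/2\pi$. So every point of the spectrum of $X$ lies in $M^*$ or at the center of a triangle of $M^*$. These points form the lattice dual to the triangular sublattice of index three in $M$. Hence $X$ consists of two of the three cosets of that sublattice, which is a hexagonal network.

\emph{Space.} All four targets have the periods $4\Z^3$. Since $M^*$ lies in the spectrum of $X$, we get $16|k|^2\in\Z$ on $M^*$. Thus $2\Gamma$ and $32\Gamma^{-1}$ have integer entries, so $M$ is unimodular at every odd prime. Moreover $\det\Gamma$ is a rational square, because $\rho$ is rational. The quadratic space $\Q M$ therefore has the determinant and the signature of the standard $\Q^3$, and the same Hasse invariants at odd primes. By the product formula they also agree at $2$, and by the Hasse--Minkowski theorem the two spaces are isometric.

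In a given rational quadratic space, the lattices that are maximal with the property $|x|^2\in\Z$ form one genus \cite[\S\S91, 102]{OM}. The lattice $\Z^3$ is maximal, since it is unimodular and a sum of three squares, not all even, is not divisible by $4$. It is also the only positive definite unimodular lattice of rank three. Hence, after an isometry, $X\subset\Z^3$.

In $\Z^3$, the squared norm of $x$ is even exactly when $x\in F$. It is congruent to $0$ or $3$ modulo $4$ exactly when the coordinates have equal parity. So for the three lattices $X\subset\Lambda$. The squared distances of the diamond are congruent to $0$ or $3$ modulo $8$. The first case means $x\in2F$, and the second that all coordinates are odd. Two points of $X$ with odd coordinates have an even squared distance, so they differ by an element of $2F$. Hence $X\subset\Lambda$ or $X\subset-\Lambda$. Saturation concludes the proof.
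\end{proof}

The next proof treats an algebraic relation among generic distances as an identity. This idea is used for finite point sets in \cite{BK,GGTZ}.

\begin{proposition}\label{pr:generic}
A generic pattern has no companions other than its copies.
\end{proposition}
\begin{proof}
Let $\Lambda$ be as in \eqref{eq:pattern}, and let $X\ni0$ be a companion. Write $Q[z]=z^TQz$ and $Q_0=A^TA$. For each unordered pair $x,y\in X$, choose a vector $\ell_{xy}$ of the form $m+\xi_i-\xi_j$, with $m\in\Z^d$, such that $|x-y|^2=Q_0[\ell_{xy}]$.

\emph{Step 1: changing the metric.} For a real symmetric matrix $Q$, define a bilinear form on the formal linear combinations of points of $X$ by
\[
B_Q(x,y)=\tfrac12\big(Q[\ell_{0x}]+Q[\ell_{0y}]-Q[\ell_{xy}]\big).
\]
Then $B_{Q_0}(x,y)=x\cdot y$. The minors of order $d+1$ of $B_Q$ are polynomials in $Q$, with coefficients in the field generated by the entries of the $\xi_i$. They vanish at $Q_0$, and hence identically. So every $B_Q$ has rank at most $d$.

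Let $x_1,\dots,x_d\in X$ be a basis of $\R^d$, and let $z$ be in the kernel of $B_{Q_0}$. On $x_1,\dots,x_d,z$ the form $B_{Q_0+tQ}$ has the singular matrix
\[
\begin{pmatrix}\Gamma+t\Gamma'&t\beta\\ t\beta^T&t\gamma\end{pmatrix},
\]
with $\Gamma$ positive definite. For small $t\neq0$ this gives $\gamma=t\beta^T(\Gamma+t\Gamma')^{-1}\beta$, so $\gamma=0$ and $\beta=0$. By polarization, the kernel of $B_{Q_0}$ lies in the kernel of $B_Q$. Thus $B_Q$ comes from a bilinear form on $\R^d$, which depends linearly on $Q$ and takes the value $Q[\ell_{xy}]$ at $(x-y,x-y)$. Letting $Q$ vary, we obtain a symmetric matrix $S(z)$ of quadratic forms in $z\in\R^d$ such that
\[
S(x-y)=(A\ell_{xy})(A\ell_{xy})^T\qquad\text{for all }x,y\in X .
\]

\emph{Step 2: from distances to vectors.} A polynomial that vanishes on a set with bounded holes is zero, because its leading homogeneous part vanishes in every direction. Hence $S(z)$ has rank at most one and trace $|z|^2$ for all $z$. By unique factorization, $S=P\,ww^T$ with a homogeneous polynomial $P$ and a vector $w$ of homogeneous polynomials. Either $w$ is constant, or $w$ is linear and $P$ is constant.

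Suppose $w$ is constant, so that all the $\ell_{xy}$ are parallel. Write them as $m+\sum_i\alpha_i\xi_i$ with $(m,\alpha)\in\Z^d\times\Z^n$. If two such vectors are parallel, they are parallel identically in the $\xi_i$. Since $d\ge2$, the two integer vectors $(m,\alpha)$ are then parallel. So all distances in $X$ belong to $a\Z$ for some $a>0$. Given a unit vector $e$, choose $y_k\in X$ within distance $H$ of $ke$. Then $|y_k|-|y_k-x_1|\to x_1\cdot e$, so $x_1\cdot e\in a\Z$ for every $e$. This is impossible.

Hence $S(z)=(Oz)(Oz)^T$ with $O$ orthogonal. Replacing $X$ by $OX$, we have $X-X\subset\Lambda-\Lambda$.

\emph{Step 3: from vectors to points.} Each $x\in X$ is uniquely of the form $A(m+\sum_i\alpha_i\xi_i)$ with $(m,\alpha)$ integer. The vectors $\alpha$ that occur, and their differences, are zero or of the form $e_i-e_j$. So any two nonzero ones share the index $i$ or share the index $j$. If $e_i-e_j$ and $e_i-e_{j'}$ both occur, with $j\ne j'$, every other nonzero one must have the same $i$, and symmetrically. Thus all share $i$ or all share $j$, and $X$ lies in a translate of $-\Lambda$ or of $\Lambda$. Saturation concludes the proof.
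\end{proof}

\section{Deployment errors}\label{sec:errors}
From now on $\Lambda$ is admissible and $l=1$. We denote by $G$ the group of isometries preserving $\Lambda$. Positive constants $c,C$ may change from line to line, and never depend on the configuration $X$. Balls are open. A configuration is \emph{separated} if all its distances are at least $1/2$.

Two sets are \emph{$\eta$-close in a ball} if each point of either set that lies in the ball is within $\eta$ of exactly one point of the other set, called its \emph{partner}. For $x\in X$, let $\delta_R^j(x)$ be the infimum of the $\eta\le1/5$ such that $X$ is $\eta$-close in $B(x,R)$ to a copy of $\Lambda_j$. If there is no such $\eta$, put $\delta_R^j(x)=1/5$. For separated $X$, an infimum smaller than $1/5$ is attained, since the copies of a pattern form a compact family.

Fix a basis $v_1^j,\dots,v_d^j$ of periods of each $\Lambda_j$, and put
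\[
R_0=2+2\max_j\sum_i|v_i^j|,\qquad R_1=8R_0 .
\]
Every ball of radius $R_0-1$ contains a simplex $a,a+v_1^j,\dots,a+v^j_d$ of points of $\Lambda_j$, which we call a \emph{period simplex}. The \emph{deployment error} of a sensor and of a configuration are
\[
\delta(x)=\delta^0_{R_1}(x),\qquad \D(X)=\langle\delta^2\rangle .
\]

\begin{lemma}\label{le:charts}
\begin{enumerate}
\item[(a)] Let $Y,Y'$ be copies of patterns among the $\Lambda_j$. If they are $\eta$-close in $B(x,R_0)$ and $\eta$ is small enough, then $Y'=hY$ for an isometry $h$ with $|hz-z|\le C\eta(1+|z-x|)$.
\item[(b)] If $X$ is separated, $x\in X$ and $R\ge R_1$, then
\[
\delta_R^0(x)\le CR^2\max\{\delta(y):y\in X\cap B(x,2R)\}.
\]
Consequently $\langle(\delta^0_R)^2\rangle\le CR^{d+4}\D(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $x=0$, and suppose first that $Y$ and $Y'$ coincide in the ball. If $v$ is a basic period of $Y'$, the ball contains a period cell of $Y$ and its translate by $v$. Hence $v$ is a period of $Y$. The two sets then have a common period lattice and agree on a cell of it, so $Y=Y'$.

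Now consider a sequence of pairs $Y_n,Y_n'$ with $\eta_n\to0$. Along a subsequence they converge to copies that coincide in the ball, and hence everywhere. So $Y_n'=h_nY_n$ with $h_n$ tending to the identity. For large $n$, the isometry $h_n$ maps each point of $Y_n$ in the ball to its partner. It thus moves the vertices of a period simplex by at most $\eta_n$, which gives the bound with a fixed $C$. This excludes a sequence of counterexamples.

(b) Let $\eta$ be the maximum. We may assume that $R^2\eta$ is small. Given $z\in B(x,R)$, divide the segment from $x$ to $z$ by points $z_0=x,\dots,z_k=z$, with steps at most $1$ and $k\le R+1$. Starting from $y_0=x$, let $Y_i$ be a copy of $\Lambda$ that is $\eta$-close to $X$ in $B(y_i,R_1)$. It has a point within $R_0-1$ of $z_{i+1}$, and we let $y_{i+1}\in X$ be its partner.

The copies $Y_i,Y_{i+1}$ are $2\eta$-close in $B(z_i,R_0)$. By (a), they differ by an isometry that moves $B(x,R+2)$ by at most $C\eta R$. Hence $Y_k$ and $Y_0$ differ by one that moves this ball by at most $C\eta R^2$. So if $z$ belongs to $X$ or to $Y_0$, it is within $C\eta R^2$ of the other set.
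\end{proof}

A nonempty configuration with $\D(X)=0$ is separated, and by (b) it is a copy of $\Lambda$.

\begin{remark}[Invariant functions]\label{re:read}
Fix a small $c_0>0$. For $R\ge R_1$, call $x$ \emph{$R$-regular of type $j$} if $\delta_R^j(x)<c_0/R$. Let $x,x'$ be $R$-regular, with copies $Y,Y'$ and $|x-x'|\le R/2$. By Lemma~\ref{le:charts}(a), $Y'=hY$, where $h$ moves $B(x,2R)$ by at most $1/4$. So the types agree, and $h$ sends the partner in $Y$ of a point of $X$ in both balls to its partner in $Y'$. Therefore a function of tuples of points of $\Lambda_j$ that is invariant under the symmetries of $\Lambda_j$ can be evaluated on tuples of $X$ near a regular point. The value does not depend on which of these copies is used.
\end{remark}

\subsection{A stabilizing potential}
Let $\mathcal S$ be the space of smooth functions on $[0,\infty)$ that decay, with all their derivatives, faster than any power. We identify a radial function with its profile. A potential $U$ is \emph{stabilizing} if, for some $c,C>0$ and every separated configuration $X$,
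\begin{equation}\label{eq:stab}
E_U(X)\ge E_U(\Lambda)+c\,\D(X)-C|\rho_X-\rho| .
\end{equation}

\begin{proposition}\label{pr:stab}
There is a stabilizing potential in $\mathcal S$.
\end{proposition}
\begin{proof}
\emph{Step 1: choosing among the companions.} The functions $g_{\Lambda_j}$ are supported on $\Delta$ and span a space of finite dimension. By admissibility and separation of convex sets, there is a finitely supported function $S$ on $\Delta$ such that the numbers $\bar e_j=E_S(\Lambda_j)/\rho$ satisfy $\bar e_j\ge\bar e_0+1$ for $j\ge1$. Extend $S$ to a smooth function of compact support that is constant near each point of $\Delta$.

Let $P$ be the Voronoi cell of the lattice of all periods of $\Lambda_j$, and let $n$ be the number of points per cell. The kernel
\[
q(a,b)=\frac{\operatorname{vol}\big((a+P)\cap(b+P)\big)}{n\operatorname{vol}P}\qquad(a,b\in\Lambda_j)
\]
is symmetric, of finite range, and invariant under the symmetries of $\Lambda_j$. For a function $e$ with these periods, $\sum_bq(a,b)e(b)$ is the mean of $e$.

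Fix $R\ge R_1$ so large that the ranges of $S$ and of the kernels are below $R/4$, and that $S$ is constant within $2c_0/R$ of each point of $\Delta$. Put $\tilde\delta=\min_j\delta_R^j$ and $e(x)=\sum_{y\ne x}S(|x-y|)$. If $x$ and all points within $R/2$ of it are $R$-regular, and $x$ has type $j$, then Remark~\ref{re:read} gives
\[
\sum_yq(x,y)=1,\qquad \sum_yq(x,y)e(y)=\bar e_j .
\]
The remaining points have density at most $C\langle\tilde\delta^2\rangle$. Sum $q(x,y)e(y)$ over pairs of regular points in the two possible orders. If $\rho'$ is the density of regular points of nonzero type, we obtain
\[
E_S(X)\ge\bar e_0\rho_X+\rho'-C\langle\tilde\delta^2\rangle .
\]
Also $\D(X)\le\rho'+C\langle\tilde\delta^2\rangle$. Hence
\begin{equation}\label{eq:select}
E_S(X)\ge E_S(\Lambda)+\D(X)-C\langle\tilde\delta^2\rangle-C|\rho_X-\rho| .
\end{equation}

\emph{Step 2: forcing a companion.} For $x\in X$ and a radius $R_2$, put
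\[
\ell(x)=\int_{B(x,R_2)}|\varphi*\mu_X-\rho|^2+\sum_{\substack{y,z\in X\cap B(x,R_2)\\ y\ne z}}\dist(|y-z|,\Delta)^2 .
\]
We claim that $\tilde\delta^2\le C\ell$ if $R_2$ is large. Fix a small $\eta>0$. For large $R_2$, the inequality $\ell(x)\le1/R_2$ implies that $X$ is $\eta$-close in $B(x,R+3)$ to a copy $Y$ of some $\Lambda_j$. Otherwise, let $R_2\to\infty$ and translate $x$ to $0$. The counterexamples are separated, so a subsequence converges locally, and $\varphi*\mu_X$ converges locally uniformly. The limit is a companion, which is a contradiction.

Since $\Delta$ is locally finite and $\eta$ is small, the distance between two points of $Y\cap B(x,R+2)$ is the element of $\Delta$ nearest to the distance between their partners. These two distances thus differ by at most $\sqrt{\ell(x)}$. By trilateration from a period simplex, an isometry close to the identity moves all these points to within $C\sqrt{\ell(x)}$ of their partners. This proves the claim when $\ell(x)\le1/R_2$, and otherwise it is trivial.

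\emph{Step 3.} Let $w\ge0$ be smooth and compactly supported, vanish on $\Delta$, and satisfy $w(r)\ge\dist(r,\Delta)^2$ on $[0,2R_2]$. Let $\psi=\varphi*\varphi$. The spatial mean of $|\varphi*\mu_X-\rho|^2$ equals
\[
E_\psi(X)+\psi(0)\rho_X-2\rho\rho_X+\rho^2,
\]
and it vanishes for $X=\Lambda$. Since $X$ is separated, Step 2 gives
\[
c\langle\tilde\delta^2\rangle\le E_{\psi+w}(X)-E_{\psi+w}(\Lambda)+C|\rho_X-\rho| .
\]
By \eqref{eq:select}, the sum of $S$ and a large multiple of $\psi+w$ is stabilizing.
\end{proof}

\subsection{Sensitivity to long-range terms}
A small change of the potential alters the energy to first order in the displacements, while $\D$ is only of second order. We show that the first-order effect has finite rank, so that it can be canceled. The device of rewriting long bonds in terms of short ones comes from Theil \cite{Theil}.

An ordered pair of distinct points of $\Lambda$ is \emph{short} if its length is at most $2R_0$. In this subsection, regular means regular of type $0$. Near a regular point, if $x,y$ have partners $a,b$, we define the strain $s(x,y)=|x-y|-|a-b|$. We introduce finitely many moments $m_i(X)$.
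\begin{enumerate}
\item For each $G$-orbit $\alpha$ of points, $m_\alpha$ is the density of the $R_1$-regular points whose partner is in $\alpha$.
\item For each $G$-orbit $\beta$ of short pairs, $m_\beta$ is the sum of $s(x,y)$, per unit volume, over the pairs with $x$ being $R_1$-regular and with partners in $\beta$.
\end{enumerate}

\begin{proposition}\label{pr:tail}
There are linear functionals $\lambda_i$, bounded for $\|\cdot\|$, such that for every $W$ of finite norm and every separated $X$,
\begin{equation}\label{eq:tail}
\Big|E_W(X)-\sum_i\lambda_i(W)\,m_i(X)\Big|\le C\|W\|\,\D(X).
\end{equation}
For a point $a\in\alpha$, one has $\lambda_\alpha(W)=\sum_{b\ne a}W(|a-b|)$.
\end{proposition}
\begin{proof}
\emph{Step 1: long pairs from short pairs.} For a displacement $u:\Lambda\to\R^d$, let
\[
\sigma_{ab}(u)=(u(a)-u(b))\cdot\frac{a-b}{|a-b|}.
\]
Fix $a\ne b$, and suppose that $|\sigma_{a'b'}(u)|\le1$ for all short pairs within distance $|a-b|+R_0$ of $a$. Cover the segment from $a$ to $b$ by balls of radius $R_0$ whose centers advance by at most $1$. In each ball all pairs are short, and the points span $\R^d$ affinely. Up to translation, only finitely many such point sets occur. So in each ball $u$ is within $C$ of an infinitesimal isometry. Consecutive balls share a period simplex, so their infinitesimal isometries differ by at most $C|a-b|$ at $b$. Hence $|\sigma_{ab}(u)|\le C|a-b|^2$.

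By duality in finite dimension, there are coefficients supported on these short pairs such that
\begin{equation}\label{eq:resum}
\sigma_{ab}=\sum_{(a',b')}\gamma(a,b;a',b')\,\sigma_{a'b'},\qquad \sum_{(a',b')}|\gamma(a,b;a',b')|\le C|a-b|^2 .
\end{equation}
We make $\gamma$ invariant under $G$ by choosing it for one pair in each orbit and averaging over the finite stabilizer of that pair. For $(a',b')\in\beta$, define
\[
\lambda_\beta(W)=\sum_{a\ne b}W'(|a-b|)\,\gamma(a,b;a',b') .
\]

\emph{Step 2: one scale.} Let $W$ be supported in $[0,n]$, $n\ge1$, with $C^2$ norm at most $1$. Put $R=(n+1)R_1$. Call an error \emph{acceptable} if, per unit volume, it is at most $Cn^{p_0}\D(X)$, with $p_0$ depending only on $d$. By Lemma~\ref{le:charts}(b), both $\langle(\delta_R^0)^2\rangle$ and the density of points that are not $R$-regular are acceptable. Since $X$ is separated, so is the energy of those points.

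Let $x$ be $R$-regular, let $\eta=\delta^0_R(x)$, and use a copy that attains $\eta$. Write $a,b,a',b'$ for the partners of $x,y,x',y'$, and $u$ for the displacement from partners to points. Then $|u|\le\eta$ and $s=\sigma(u)+O(\eta^2)$ for each pair involved. Taylor's formula and \eqref{eq:resum} give
\begin{align*}
\sum_{y\ne x}W(|x-y|)={}&\sum_{b\ne a}W(|a-b|)\\
&+\sum_{y,x',y'}W'(|a-b|)\,\gamma(a,b;a',b')\,s(x',y')+O(n^{d+2}\eta^2).
\end{align*}
We sum over the $R$-regular points $x$. The remainders are acceptable, and the first terms give $\sum_\alpha\lambda_\alpha(W)m_\alpha$ up to an acceptable error.

In the second terms, the four points are within $R/2$ of each other. Each term, and the number of terms involving a given point, is bounded by a constant times a fixed power of $n$. So, at an acceptable cost, we may keep only the terms in which $x'$ is also $R$-regular. By Remark~\ref{re:read}, these terms can be evaluated with the copy attached to $x'$. We group them by $x'$, and drop the requirement that $x$ be regular, again at an acceptable cost. The sum over $x,y$ is now complete, and equals $\lambda_\beta(W)s(x',y')$, where $\beta$ is the orbit of $(a',b')$. Passing from $R$-regular to $R_1$-regular points $x'$ is a last acceptable error. Thus the left side of \eqref{eq:tail} is at most $Cn^{p_0}\D(X)$. Enlarging $p_0$, we also have $|\lambda_i(W)|\le Cn^{p_0}$.

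\emph{Step 3: all scales.} A partition of unity writes a general $W$ as $\sum_{n\ge1}W_n$, where $W_n$ is supported in $[0,n]$ and has $C^2$ norm at most $Cn^{-p}\|W\|$. We take $p\ge p_0+2$ and sum.
\end{proof}

Call $\Lambda$ \emph{symmetric} if $G$ acts transitively on it and the stabilizer of a point acts irreducibly on $\R^d$. The six patterns of Theorem~\ref{th:hex} are symmetric: their stabilizers contain a planar rotation of order three or four, or the rotations of a regular tetrahedron. For such patterns only one strain moment matters.

\begin{proposition}\label{pr:sym}
If $\Lambda$ is symmetric, there are a bounded linear functional $\lambda_*$ and numbers $m_*(X)$ such that, for separated $X$,
\[
\Big|E_W(X)-\frac{\rho_X}{\rho}E_W(\Lambda)-\lambda_*(W)\,m_*(X)\Big|\le C\|W\|\,\D(X).
\]
\end{proposition}
\begin{proof}
There is one orbit $\alpha$ of points, and $m_\alpha=\rho_X+O(\D)$. For a short pair $(a,b)$ in the orbit $\beta$, with stabilizer $G_{ab}$, put $\bar s(a,b)=|G_{ab}|\,m_\beta$. By Proposition~\ref{pr:tail}, it suffices to show that $\bar s$ is within $O(\D)$ of a multiple of the function $|a-b|$.

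Consider a finite linear relation $\sum\omega(a,b)\sigma_{ab}=0$ among short pairs. Fix a point $a_0\in\Lambda$, and take $R\ge R_1$ so large that the relation is supported in $B(a_0,R/8)$. For each $R$-regular $x$, and each element of $G$ that sends $a_0$ to the partner of $x$, the image of the relation holds for the strains $s$ up to $O(\delta^0_R(x)^2)$. Sum these identities, and regroup the terms by their pair as in Step 2 above. Each pair in the orbit of $(a,b)$ is its image under $|G_{ab}|$ elements of $G$, so
\[
\sum\omega(a,b)\,\bar s(a,b)=O(\D).
\]
Let $\mathcal C$ be the space of $G$-invariant functions on short pairs that satisfy all such relations exactly. The dimension is finite, so finitely many relations define $\mathcal C$. Hence $\bar s$ is within $O(\D)$ of $\mathcal C$.

By linear algebra, each element of $\mathcal C$ equals $\sigma(u)$ for some displacement $u$ on $\Lambda$. For $g\in G$, the displacement $g\cdot u-u$ has zero strain on all short pairs, so it is an infinitesimal isometry. In particular, for each period $v$,
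\[
u(a+v)-u(a)=\Omega_va+t_v
\]
with $\Omega_v$ skew. Second differences give $\Omega_vv'=\Omega_{v'}v$. So $v''\cdot\Omega_vv'$ is symmetric in $v,v'$ and skew in $v',v''$, and therefore vanishes. Thus $u$ is linear plus periodic.

Subtracting an infinitesimal isometry, we may write $u(a)=Ba+\tilde u(a)$, with $B$ symmetric and $\tilde u$ periodic of mean zero. If $O$ is the linear part of $g$, then $OBO^T-B$ is both symmetric and skew, hence zero. By irreducibility, $B$ is scalar. Then $g\cdot\tilde u-\tilde u$ is a periodic infinitesimal isometry of mean zero, hence zero. So $\tilde u(a)$ is fixed by the stabilizer of $a$, and vanishes. We conclude that $\sigma_{ab}(u)$ is a multiple of $|a-b|$.
\end{proof}

\section{Potential design: repulsion with finite range}\label{sec:potential}
The repulsion is supplied by the following function. Its construction is a direct computation, given in the Appendix.

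\begin{proposition}\label{pr:carrier}
Let $\nu=1$, or let $\nu=2$, $d\le3$ and $\kappa>4$. There are $r_1\in[1/2,1)$ and a radial Schwartz function $f$ on $\R^d$ such that $\hat f\ge0$, $\hat f(k)=0$ for $2\pi|k|\ge\kappa$, and $(-1)^\nu f^{(\nu)}(r)>0$ for $r\ge r_1$.
\end{proposition}

As in \cite{Suto}, Poisson summation gives $E_f(X)\ge\hat f(0)\rho_X^2-f(0)\rho_X$ for every configuration, with equality for $X=\Lambda$. Hence
\begin{equation}\label{eq:carrier}
E_f(X)\ge E_f(\Lambda)-C|\rho_X-\rho| .
\end{equation}
So any nonnegative multiple of $f$ can be added to a stabilizing potential without reducing the constant $c$ in \eqref{eq:stab}.

\begin{theorem}\label{th:main}
Let $\Lambda$ be admissible, with $l=1$. There is a repulsive potential $V$ such that, for every configuration $X$,
\begin{equation}\label{eq:main}
E_V(X)\ge E_V(\Lambda)+c\,\D(X)-C|\rho_X-\rho| .
\end{equation}
If $d\le3$ and $\kappa>4$, then $V$ can be taken convex repulsive. If $\Lambda$ is symmetric, then in either case \eqref{eq:main} also holds for $V+W$ whenever $\|W\|$ is small enough.
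\end{theorem}
\begin{proof}
Take $\nu=2$ in the convex case and $\nu=1$ otherwise. Let $\chi$ be a smooth function equal to $1$ on $[0,1/2]$, positive on $[0,1)$ and zero on $[1,\infty)$.

\emph{Step 1: corrections.} Let $\lambda=(\lambda_i)$ be as in Proposition~\ref{pr:tail}. Compactly supported functions are dense in $\mathcal S$ for $\|\cdot\|$, and $\lambda$ has finite rank. So there is a finite-dimensional space $Z\subset\mathcal S$ of compactly supported functions with $\lambda(Z)=\lambda(\mathcal S)$. For each $W\in\mathcal S$ we can then choose $\zeta(W)\in Z$ with $\|\zeta(W)\|\le C\|W\|$ and $\lambda(W+\zeta(W))=0$. For separated $X$, including $X=\Lambda$, this gives
\begin{equation}\label{eq:null}
|E_{W+\zeta(W)}(X)|\le C\|W\|\,\D(X).
\end{equation}

Let $U$ be given by Proposition~\ref{pr:stab}, and take $W=(\chi(r/R)-1)U$ with $R$ large. By \eqref{eq:null}, $U_1=U+W+\zeta(W)$ is stabilizing. It has compact support. Choose $R_3>1$ so that $U_1$ and all functions in $Z$ vanish beyond $R_3$.

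\emph{Step 2: repulsion and truncation.} Fix $K\ge1$ so large that
\[
(-1)^\nu(U_1+Kf)^{(\nu)}>0\qquad\text{on }[r_1,R_3].
\]
For $R_V>R_3$, let $\tilde f$ vanish on $[R_V,\infty)$ and satisfy $\tilde f^{(\nu)}=\chi(r/R_V)f^{(\nu)}$. Then $W_1=K(\tilde f-f)$ belongs to $\mathcal S$, and its norm tends to zero as $R_V\to\infty$. Put
\[
V_0=U_1+Kf+W_1+\zeta(W_1).
\]
For large $R_V$, this potential is stabilizing by \eqref{eq:carrier} and \eqref{eq:null}, and the strict inequality above persists on $[r_1,R_3]$. Beyond $R_3$ we have $V_0=K\tilde f$. Hence $(-1)^\nu V_0^{(\nu)}>0$ on $[r_1,R_V)$, and $V_0=0$ afterwards.

\emph{Step 3: perturbations in the symmetric case.} We first note that $\lambda_*(f)\ne0$. Otherwise, since $\D(\theta\Lambda)=O((\theta-1)^2)$, Proposition~\ref{pr:sym} would show that $\sum_{b\ne a}f(\theta|a-b|)$ has zero derivative at $\theta=1$. This contradicts $f'<0$ on $[1,\infty)$.

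So each $W$ of finite norm can be written as $W=\tau f+W_0$, with $\lambda_*(W_0)=0$ and $|\tau|+\|W_0\|\le C\|W\|$. Then
\[
V_0+W=U_1+(K+\tau)f+\big(W_1+\zeta(W_1)\big)+W_0 .
\]
For small $\|W\|$ we have $K+\tau\ge0$. By \eqref{eq:carrier}, \eqref{eq:null} and Proposition~\ref{pr:sym}, the potential $V_0+W$ is stabilizing, with uniform constants. In the next step, $W$ is such a perturbation if $\Lambda$ is symmetric, and $W=0$ otherwise.

\emph{Step 4: the core.} Fix $r_2\in(r_1,1)$ and a smooth function $V_c$ with $V_c''>0$ on $[0,r_2)$ and $V_c=0$ on $[r_2,\infty)$. Put $V=V_0+K_cV_c$. For large $K_c$ we have $(-1)^\nu V^{(\nu)}>0$ on all of $[0,R_V)$. So $V$ is repulsive, and convex repulsive if $\nu=2$. The core does not change the energy of $\Lambda$.

Let $X$ be any configuration, and let $n(x)$ be the number of other points at distance less than $1/2$ from $x$. Call $x$ \emph{crowded} if $n(x)\ge1$. Removing the crowded points leaves a separated configuration $X'$, and
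\[
0\le\rho_X-\rho_{X'}\le\langle n\rangle,\qquad \D(X)\le\D(X')+C\langle n\rangle .
\]

Divide space into cubes of diameter less than $1/2$, and let $S_Q=\sum_{x\in Q}n(x)$. A cube $Q$ contains at most $\sqrt{2S_Q}$ crowded points, and at most $\sqrt{1+2S_Q}$ points in all. Since $S_Q$ is an integer, there are at most $2(S_Q+S_{Q'})$ pairs formed by a crowded point of $Q$ and a point of $Q'$. Per unit volume, there are thus at most $C(1+r)^d\langle n\rangle$ pairs of length at most $r$ with a crowded endpoint. As $p\ge d+2$, it follows that
\[
E_{V+W}(X)\ge E_{V_0+W}(X')+\big(K_cV_c(1/2)-C\big)\langle n\rangle,
\]
with $C$ independent of $K_c$. We apply \eqref{eq:stab} to $X'$ and take $K_c$ large.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:hex} and \ref{th:all}]
By scaling we may take $l=1$. Since $\D(X)>0$ unless $X$ is empty or a copy of $\Lambda$, inequality \eqref{eq:main} makes $\Lambda$ the unique ground state.

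The six patterns of Theorem~\ref{th:hex} are symmetric, and by Proposition~\ref{pr:six} they are admissible with $\kappa>4$. This gives the statement for $\theta=1$. For other $\theta$ we apply it to $r\mapsto(V+W)(\theta r)$, which is close to $V$ in norm.

Part (a) of Theorem~\ref{th:all} follows from Proposition~\ref{pr:generic}, and the implication from (ii) to (iii) from Proposition~\ref{pr:rational}. Clearly (iii) implies (i), and (i) implies (ii) because $E_V(X)$ is linear in $g_X$. Part (c) is the convex case of Theorem~\ref{th:main}.
\end{proof}

\section{Deployment by noisy gradient}\label{sec:algorithm}
Let $\Lambda$ and $V$ be as in Theorem~\ref{th:main}. We place $N=\lfloor\rho L^d\rfloor$ sensors in the box $[0,L]^d$, and let them move by
\begin{equation}\label{eq:algo}
dx_i=-\sum_{j:\,0<|x_i-x_j|<R_V}V'(|x_i-x_j|)\frac{x_i-x_j}{|x_i-x_j|}\,dt+\sqrt{2T}\,dB_i ,
\end{equation}
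with independent Brownian motions $B_i$ and normal reflection at the walls. Each sensor uses only the relative positions of the sensors within distance $R_V$, measured in a frame of its own. The box need not fit the pattern. The error $\delta(x_i)$ is defined for a finite set exactly as in Section~\ref{sec:errors}.

\begin{proposition}[Convergence]\label{pr:algo}
There are $C$ and $L_0$ such that, for $L\ge L_0$, $0<T\le1/4$ and any initial positions,
\[
\lim_{t\to\infty}\mathbb E\Big[\frac1N\sum_{i=1}^N\delta(x_i(t))^2\Big]\le C\Big(T\log\frac1T+\frac1L\Big).
\]
\end{proposition}
\begin{proof}
The drift is minus the gradient of the Lipschitz function $\mathcal E=\sum_{i<j}V(|x_i-x_j|)$. By the standard ergodicity of reflected gradient diffusions with bounded drift in a box, the law of the positions converges in total variation to the Gibbs measure $\pi$, whose density is proportional to $e^{-\mathcal E/T}$.

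Repeat the box periodically, leaving gaps of fixed width larger than $R_V$ and $R_1+1$. The resulting configuration has density $\rho+O(1/L)$, and \eqref{eq:main} gives
\begin{equation}\label{eq:box}
2\mathcal E\ge L^dE_V(\Lambda)+c\sum_i\delta(x_i)^2-CN/L .
\end{equation}

For an upper bound, choose $N$ points of $(1-C/L)\Lambda$ in $[1,L-1]^d$. Assign the sensors to them by a uniformly random permutation, and place each sensor uniformly in the ball of radius $T$ around its point. These balls are disjoint. Since $V$ is nonnegative, Lipschitz and of finite range, every such placement satisfies
\[
2\mathcal E\le L^dE_V(\Lambda)+CN(T+1/L).
\]
Because $N!\ge(N/e)^N$, the relative entropy of this law with respect to the uniform law is at most $CN\log(1/T)$. The measure $\pi$ minimizes the mean energy plus $T$ times the relative entropy, and the latter is nonnegative. Therefore
\[
2\,\mathbb E_\pi\mathcal E\le L^dE_V(\Lambda)+CN\big(T\log(1/T)+1/L\big).
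\]
Comparison with \eqref{eq:box} gives the claim.
\end{proof}

\begin{remark}[Communication graph]
In the hexagonal case, a sensor with $\delta<1/10$ has exactly three others within distance $1.4$. Up to an error $\delta$ in each position, these four sensors form the star used for estimation in \cite{FMP}. By Markov's inequality, the expected fraction of sensors without this property is, in the long run, at most $C(T\log(1/T)+1/L)$. The noise level needed for a given fraction does not depend on the size of the network.
\end{remark}

\begin{remark}[Nonperiodic competitors]
The periodization used for \eqref{eq:box} also applies to any infinite set whose density in the boxes $[0,L]^d$ tends to $\rho$. The lower limit of its energy per unit volume in these boxes is at least $E_V(\Lambda)$.
\end{remark}

\section{Conclusion and open problems}\label{sec:end}
Isotropic repulsion of finite range is enough to select the hexagonal network among all periodic configurations of its density. The potential can be convex and needs no exact tuning. Without the convexity requirement, almost every periodic pattern can be selected, and so can every rational pattern that any isotropic pair potential selects. The following questions remain.
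\begin{enumerate}
\item Our proof uses compactness, and gives no value for $R_V$. In particular, it does not certify the short-range potentials proposed in \cite{MST,JET}. What is the least ratio $R_V/l$ for the hexagonal network?
\item Proposition~\ref{pr:algo} concerns the stationary regime. Can the potential be chosen so that this regime is approached in a time polynomial in $N$?
\item Theorem~\ref{th:all}(b) holds, with the same proof, for any pattern whose companions are periodic and finitely many up to congruence. We do not know whether every pattern has this property.
\item The condition $\kappa l>4$ is sufficient for convexity, and we have not tried to optimize it. It would be useful to characterize the patterns that convex repulsion can select.
\end{enumerate}

\appendix
\section{Proof of Proposition~\ref{pr:carrier}}
Fix $\varepsilon>0$. On $\R^{d+4}$, let $h_0$ be the square of the inverse Fourier transform of a nonzero, nonnegative, smooth radial function with small support around $0$. Then $h_0\ge0$ is analytic, $\hat h_0\ge0$, and we can arrange that $\hat h_0$ is supported in $2\pi|k|<\varepsilon$.

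Let $h(x)=\Phi(|x|^2)$ be the Schwartz function on $\R^d$ whose Fourier transform has the same radial profile as $\hat h_0$. Raising the dimension by two acts on radial inverse transforms as $-(2\pi r)^{-1}d/dr$. Hence $\Phi''(r^2)=\pi^2h_0(r)\ge0$. Integrating from infinity, we find that for $r>0$
\begin{equation}\label{eq:h}
h>0,\qquad h'<0,\qquad h''\ge h'/r .
\end{equation}
For $\nu=1$ we take $\varepsilon<\kappa$, $f=h$ and $r_1=1/2$.

For $\nu=2$, consider the positive function
\[
F(z)=\frac{z^2-2+2\cos z}{z^4}=\int_0^1t(1-t)^2\,\frac{\sin tz}{tz}\,dt .
\]
The function $\sin|x|/|x|$ is the Fourier transform of the uniform probability measure on the sphere $2\pi|k|=1$ in $\R^3$, and of its projection in $\R^2$. So $F(\omega|x|)$ is the transform of a positive measure supported in $2\pi|k|\le\omega$. Choose $4<\omega<\min\{\kappa,8\}$ and $\varepsilon<\kappa-\omega$, and put
\[
f(r)=F(\omega r)h(r),\qquad r_1=4/\omega .
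\]
Then $f$ is a radial Schwartz function with the required Fourier properties. With $z=\omega r$, the inequalities \eqref{eq:h} give
\[
f''\ge\omega^2F''(z)\,h+\frac{h'}{r}\big(2zF'(z)+F(z)\big).
\]
It remains to check that $2zF'+F<0$ and $F''>0$ for $z\ge4$.

First,
\[
-z^4(2zF'+F)=3z^2+4z\sin z-14(1-\cos z)\ge3z^2-4z-28>0 .
\]
Second, $z^6F''=2P$, where
\[
P(z)=3z^2-20+(20-z^2)\cos z+8z\sin z .
\]
We have $(3z^2-20)^2-(20-z^2)^2-64z^2=8z^2(z^2-18)$. By the Cauchy--Schwarz inequality, $P>0$ for $z>\sqrt{18}$. Since $\cos4>-0.66$ and $\sin4>-0.76$, we have $P(4)>1$. Finally, the cosine is increasing on $[4,\sqrt{18}]$, so on this interval
\[
P'(z)=6z(1+\cos z)+(z^2-12)\sin z>8-6>0 .
\]
Hence $P>0$ for all $z\ge4$. \qed

\end{document}
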